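# Heuristics Miners with Optimal Error Bounds under Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream miner can count a direct succession only if it still remembers the previous event of the same case. This is difficult when many cases run together and nothing signals that a case has ended. The error bounds of Burattin, Sperduti and van der Aalst for the Online Heuristics Miner assume one memory slot for every running case. We show that, for general interleavings, their algorithm can converge to a wrong value even under this assumption.

We present a Heuristics Miner whose error bounds hold even when the memory is far smaller than the number of running cases, and we prove that no one-pass algorithm does better. Suppose that traces have bounded length, at most $\Delta$ cases run together, and $s$ bits are available, with $\Delta$ and $s$ above polylogarithmic thresholds. Then the number of events needed to estimate the dependency measure of a pair of frequency at least $\mu$, within $\varepsilon$ and with probability $1-\delta$, is
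$$
\Theta\!\left(\frac{\ln(1/\delta)}{\mu\varepsilon^2}+\frac{\Delta}{\mu\varepsilon}+\frac{\Delta\,\ln(1/\varepsilon)\,\ln(1/(\varepsilon\mu))\,\ln(1/\delta)}{s\,\mu^2\varepsilon^2}\right).
$$

## 1 Introduction

Control-flow discovery builds a process model from the order in which activities are executed. The Heuristics Miner (HM) [2] bases its decisions on ratios of *direct succession* counts, i.e., the number of times one activity immediately follows another within a case. In a stored log these counts are easy to obtain. In a stream, the two events of a succession may be separated by any number of events of other cases, and the miner must decide what to remember in the meantime.

Burattin, Sperduti and van der Aalst [1] introduced *Streaming Process Discovery* together with an online version of HM. Their theorem applies the Hoeffding inequality to the dependency and AND measures of a stationary stream. Suppose that a succession occurs at most $\xi$ times per trace and that the denominator of a measure has mean $\mu$ per trace. Their bound then certifies error $\varepsilon$ after order $\xi^2\ln(1/\delta)/(\mu^2\varepsilon^2)$ cases, provided the memory has room for all running cases. Two groups of questions remain:

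1. What can be guaranteed when the running cases do not fit in memory? Can the error be made small without knowing when cases end?
2. How many events does *any* miner need for a given amount of memory? From which point on does more memory stop helping?

In this paper, we answer both. We define *Thinning HM*, which forgets cases at random at a rate determined by their age, and prove error bounds for it (Theorem 1). We then prove a lower bound for all one-pass miners (Theorem 2). For the dependency measure the two agree up to a constant factor, logarithms included (Theorem 3).

Several papers have continued the work of [1]. In [3], Lossy Counting with Budget is used to cap the memory. Van Zelst et al. [4] give a general architecture for turning discovery algorithms into stream algorithms. Leno et al. [5] apply cache replacement policies and give a budget for a lossless process map, with the last event of each running case kept in a separate partition. To our knowledge, this literature contains neither error bounds that can be made arbitrarily small with fewer slots than running cases, nor lower bounds for arbitrary miners.

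The closest algorithm comes from network measurement. The *fridge* of Zheng et al. [6] matches requests with responses in a small table and weights each match by its inverse survival probability, in the manner of Horvitz and Thompson [7]. It also combines tables tuned to different delays. We use the same weighting, together with hash-based sampling [8] and age-biased retention [9]. Our contribution on this side is a retention rule that is provably optimal when only the number of running cases is bounded.

Trade-offs between samples and memory are known for collision probability [10], distribution testing [11] and entropy estimation [12]. Our lower bound borrows several ideas from this area:

- Following the divergence between memory states step by step comes from Jaeger and Tessaro [14]; see also [15].
- Sharing one information budget among many hidden signs appears in [11, 12].
- The information gained from a weak correlation is studied by Hadar et al. [13].
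- A logarithmic factor is obtained from many scales, for frequency moments, in [16].

The new part is a stationary stream in which many delay scales and sparse case identifiers each cost a logarithmic factor, and the two factors multiply.

Section 2 defines the model. Section 3 analyzes Online HM and introduces Thinning HM, and Section 4 describes its memory layout. Section 5 states the results and Section 6 concludes. The upper and lower bounds are proved in Appendices A and B.

## 2 Basic concepts

An *event* consists of a case identifier (a positive integer) and an activity. As in [1], time is the position of an event in the stream. Nothing marks an event as the first or the last of its case. A case is *active* from its first event to its last, both included.

**Definition 1 (Stationary stream).** Let $\sigma_1,\sigma_2,\dots$ be independent, identically distributed, nonempty traces. Each has at most $\ell$ activities and contains any given succession at most $\xi$ times, where $\xi\ge1$. A *stationary stream with overlap $\Delta$* is an interleaving of these traces in which:

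- the $j$-th case to start follows $\sigma_j$;
- different cases have different identifiers;
- at most $\Delta$ cases are active at any time.

The interleaving and the identifiers may depend on all the traces and on further randomness.

In particular, waiting times may depend on the path a case takes. We write $n(t)$ for the number of cases started by time $t$, so that $t\le \ell\,n(t)$.

**Definition 2 (Measures).** Let $m_{ab}$ be the expected number of successions $(a,b)$ in a trace. The *dependency measure* and the *AND measure* of the stream are
$$
(a\Rightarrow b)=\frac{m_{ab}-m_{ba}}{m_{ab}+m_{ba}},\qquad
(a\Rightarrow b\wedge c)=\frac{m_{bc}+m_{cb}}{m_{ab}+m_{ac}}.
$$
Given counts $\hat N$ at time $t$, HM computes
$$
(a\Rightarrow_t b)=\frac{\hat N_{ab}-\hat N_{ba}}{\hat N_{ab}+\hat N_{ba}+1},\qquad
(a\Rightarrow_t b\wedge c)=\frac{\hat N_{bc}+\hat N_{cb}}{\hat N_{ab}+\hat N_{ac}+1}.
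$$

**Definition 3 (Miner).** An *$s$-bit miner* reads the stream once and, between events, is in one of at most $2^s$ states. It has free access to the current time and to a read-only random string independent of the stream. Fix two activities $a\ne b$. The miner is *$(\varepsilon,\delta,\mu)$-accurate at time $t$* if, on every stationary stream with overlap $\Delta$ and $m_{ab}+m_{ba}\ge\mu$, its output at time $t$ is within $\varepsilon$ of $(a\Rightarrow b)$ with probability at least $1-\delta$.

A *link* is a pair of times $u<v$ at which consecutive events of one case occur. Its *type* is the corresponding pair of activities. A single link can be arbitrarily long, but a form of Little's law bounds the total length:
$$
\sum_{\text{links }(u,v),\ v\le t}(v-u)\le\Delta t. \tag{1}
$$
Indeed, for each $\tau\le t$, the links with $u<\tau\le v$ belong to distinct cases, all active at time $\tau$.

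## 3 Heuristics Miners for Limited Memory

We first examine the algorithm of [1], which serves as a baseline, and then describe the new miner.

### 3.1 Baseline Algorithm

Online HM stores the last activity of the $q$ most recently seen cases. We assume that its activity and succession queues never overflow. A link is then missed only if $q$ other cases appear within it, so by (1) at most $\Delta t/q$ links are missed up to time $t$. A loss of this order does occur.

**Proposition 1 (Bias of Online HM).** For all $\Delta\ge2$, $q\ge1$ and $0<\mu\le1$, there is a stationary stream with overlap $\Delta$ and $m_{ab}=m_{ba}=\mu/2$ on which Online HM satisfies, almost surely,
$$
\lim_{t\to\infty}(a\Rightarrow_t b)=-\frac{\Delta-1}{\Delta-1+\mu q},\qquad\text{although }(a\Rightarrow b)=0.
$$

*Proof.* Take the traces $\langle a,b\rangle$, $\langle b,a\rangle$, $\langle a\rangle$ with probabilities $\mu/2$, $\mu/2$, $1-\mu$. The stream repeats the following round.

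1. Cases run one at a time, except that each $\langle a,b\rangle$ is suspended after its first event, until $\Delta-1$ cases are suspended.
2. Then $q$ further cases run one at a time, without suspension.
3. The suspended cases are completed.

The second phase evicts all suspended cases, so their links are missed. All other links are counted. By Wald's identity, the first phase contains $\Delta-1$ traces $\langle b,a\rangle$ on average. A round therefore adds on average $\mu q/2$ to $\hat N_{ab}$ and $\Delta-1+\mu q/2$ to $\hat N_{ba}$. Rounds are independent and identically distributed, and the strong law of large numbers gives the limit. ∎

Thus the hypothesis $q\ge\Delta$ of [1] does not ensure convergence on the streams of Definition 1. The proof in [1] assumes that no information is lost from the queues, but finished cases can push out running ones. To reach error $\varepsilon$, Online HM needs $q\ge(1-\varepsilon)(\Delta-1)/(\mu\varepsilon)$ slots, however long the stream is.

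### 3.2 Heuristics Miner with Thinning

The new miner divides time into *epochs* of $g$ events. The *age* at time $v$ of an event observed at time $u$ is $\lceil v/g\rceil-\lceil u/g\rceil$. A case whose last event has age $k$ is remembered with probability $1/\omega_k$, where $\omega_k$ grows linearly in $k$. If the case continues while it is remembered, the succession is counted $\omega_k$ times. Linear growth lets us control the variance by (1), while the memory grows only like a harmonic sum.

The inputs are $\ell$, $\Delta$, a memory budget $s$, an accuracy $\varepsilon\in(0,\frac12]$, a failure probability $\delta\in(0,\frac12]$, a frequency threshold $\mu\in(0,1]$, and a set $\mathcal R$ of $r$ successions to monitor (possibly all). With $\eta=\varepsilon/8$, the parameters are as follows.

| Parameter | Value |
|---|---|
| epoch length | $g=\lceil \ell\Delta/\mu\rceil$ |
| number of ages | $K=\lceil5/\eta\rceil+1$, with $H=\sum_{k=1}^K1/k$ |
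| safety exponent | $d=\lceil\log_2(80\ell K/(\eta\mu))\rceil$ |
| hash range | $U=$ least power of two that is at least $2^dgK$ |
| bits per entry | $w=\lceil\log_2(rU/g)\rceil$ |
| number of copies | $J=$ least odd integer that is at least $8\ln(2r/\delta)$ |
| table capacity | $M=\lfloor s/(Jw)\rfloor$ |
| sampling rate | $p=M/(8gH)$ |
| weights, $0\le k<K$ | $\omega_k=$ least of $1,2,4,\dots$ that is at least $(k+1)/p$ |

We require $s\ge Jwd$, so that $M\ge d$. This requirement does not involve $\Delta$. Since $\omega_k\le16gK^2\le U$, each $U/\omega_k$ is an integer.

Each copy draws its own random function $h$ from identifiers to $\{1,\dots,U\}$. It keeps a table $Q$ of entries $(y,k,a)$, consisting of a hash value, an age and an activity.

```
Algorithm 1: Thinning HM (one copy)

Q ← ∅;  Z[a,b] ← 0 for all (a,b) in R
for t = 1, 2, ... do
    observe the event (i,b);  y ← h(i)
    if t is the first time of an epoch then
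        add 1 to the age of every entry of Q
        delete every entry (y',k,a) with k = K or y' > U/ω_k
    if Q has an entry (y,k,a) with this hash value y then
        if (a,b) is in R then Z[a,b] ← Z[a,b] + ω_k
        delete that entry
    if some pair in R starts with b, y ≤ U/ω_0 and |Q| < M then
        insert (y,0,b) into Q
```

The count $\hat N_{ab}$ is the median of $Z[a,b]$ over the $J$ copies. The measures are then computed as in Definition 2.

## 4 Implementation

A table is stored as a set, which is cheaper than writing out each hash value. The number of possible entries is at most
$$
r\sum_{k<K}\frac{U}{\omega_k}\le rUpH=\frac{rUM}{8g}.
$$
For $x\ge M$, a set of size at most $x$ has at most $(ex/M)^M$ subsets of size at most $M$. Hence there are at most $(erU/(8g))^M\le2^{wM}$ possible tables, and the $J$ tables always fit in $s$ bits. The cost per entry is $w=O(\ln(\ell r/(\varepsilon\mu)))$, which depends neither on $\Delta$ nor on the length of the identifiers. In addition, there are $rJ$ integer counters, each at most $tU$.

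The free resources of Definition 3 are cheap to replace. A clock takes $O(\ln t)$ bits. Our proof needs only $(d+1)$-wise independence of $h$. If identifiers are at most $I$, a random polynomial of degree at most $d$ over a binary field provides this with $O(d\ln(IU))$ bits per copy.

## 5 Results

### 5.1 Error bounds

**Theorem 1 (Error bounds for Thinning HM).** Run Thinning HM with $s\ge Jwd$ on a stationary stream with overlap $\Delta$. There is a threshold
$$
n_0=O\!\left(\frac{\xi\ln(r/\delta)}{\mu\varepsilon^2}+\frac{\xi\Delta}{\mu\varepsilon}+\frac{\xi\ell\Delta\,\ln(1/\varepsilon)\,\ln(\ell r/(\varepsilon\mu))\,\ln(r/\delta)}{s\,\mu^2\varepsilon^2}\right),
$$
given explicitly in (2), with the following property. For every time $t$, with probability at least $1-\delta$, if $n(t)\ge n_0$ then all measures whose successions lie in $\mathcal R$ satisfy
$$
|(a\Rightarrow_t b)-(a\Rightarrow b)|\le\varepsilon\qquad\text{whenever } m_{ab}+m_{ba}\ge\mu,
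$$
$$
|(a\Rightarrow_t b\wedge c)-(a\Rightarrow b\wedge c)|\le\varepsilon\max\{1,(a\Rightarrow b\wedge c)\}\qquad\text{whenever } m_{ab}+m_{ac}\ge\mu.
$$

### 5.2 Optimality

Let $\Lambda=\ln(\Delta/(\varepsilon\mu\delta))$ and
$$
F_1=\frac{\ln(1/\delta)}{\mu\varepsilon^2},\qquad
F_2=\frac{\Delta}{\mu\varepsilon},\qquad
F_3=\frac{\Delta\,\ln(1/\varepsilon)\,\ln(1/(\varepsilon\mu))\,\ln(1/\delta)}{s\,\mu^2\varepsilon^2}.
$$

**Theorem 2 (Lower bound for all miners).** There are absolute constants $c_0,C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\delta\le1/64$, $\mu\le1/2$, $\Delta\ge C\Lambda$ and $s\ge\Lambda$. If an $s$-bit miner is $(\varepsilon,\delta,\mu)$-accurate at time $t$, then
$$
t\ge c_0(F_1+F_2+F_3).
$$
This holds even if accuracy is required only for streams with four activities and traces of length at most two.

**Theorem 3 (Optimal trade-off).** Fix $\ell\ge2$ and a set of at least four activities. Assume the conditions of Theorem 2 and $s\ge C_\ell\Lambda^3$, for a suitable constant $C_\ell$. The least time at which some $s$-bit miner is $(\varepsilon,\delta,\mu)$-accurate is
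$$
\Theta(F_1+F_2+F_3),
$$
with constants depending only on $\ell$. Thinning HM attains this order.

*Proof.* The lower bound is Theorem 2. For the upper bound we may assume $\xi\le\ell$. Apply Theorem 1 with $\mathcal R=\{(a,b),(b,a)\}$, table budget $s/2$ and $t=\ell n_0$, so that $n(t)\ge n_0$. We have $Jwd=O_\ell(\Lambda^3)$, and the counters take $O(J\ln(tU))=O_\ell(\Lambda^2)$ bits. Both quantities are at most $s/2$ when $C_\ell$ is large enough. ∎

### 5.3 Comparison with the baseline

Each of the three terms has its own cause.

- $F_1$ comes from sampling the traces. The corresponding term of Theorem 1 is smaller than the requirement of [1] by a factor of order $\xi/\mu$.
- $F_2$ comes from cases that are still running. It is absent from [1], where the observed traces are treated as complete, but no amount of memory removes it.
- $F_3$ is the price of limited memory. With too little memory, Thinning HM needs more events, whereas Online HM keeps a permanent bias.

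Comparing $F_3$ with $F_1+F_2$ shows when memory stops mattering. In the range of Theorem 3, a miner can match the performance of unlimited memory, up to a constant factor, exactly when
$$
s=\Omega\!\left(\frac{\ln(1/\varepsilon)\,\ln(1/(\varepsilon\mu))}{\mu}\cdot\min\Big\{\Delta,\ \frac{\ln(1/\delta)}{\varepsilon}\Big\}\right).
$$
In particular, the factor $1/\varepsilon$ in the $\Omega(\Delta/(\mu\varepsilon))$ slots needed by Online HM is replaced by a product of two logarithms.

## 6 Conclusions and Future Work

We proved error bounds for the dependency and AND measures that do not require storing all running cases or knowing when cases end. For the dependency measure and bounded trace length, a matching lower bound determines the trade-off among events, memory, overlap, frequency, accuracy and confidence.

We have not determined the optimal dependence on the trace length or on the number of monitored successions, nor the trade-off below the thresholds on $\Delta$ and $s$ in Theorem 3. Our results are theoretical and concern stationary streams. An experimental evaluation and an extension to concept drift remain to be done.

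## A Error Bounds on Thinning HM

We prove Theorem 1 with
$$
n_0=\left\lceil\max\left\{\frac{100\,\xi\ln(4r/\delta)}{\eta^2\mu},\ \frac{5\xi\Delta}{\eta\mu},\ \frac{2000\,\xi}{p\,\eta^2\mu}\right\}\right\rceil. \tag{2}
$$
Since $g\le2\ell\Delta/\mu$ and $M\ge s/(2Jw)$, we have $1/p\le32\ell\Delta HJw/(\mu s)$. Together with $H=O(\ln(1/\varepsilon))$, this shows that $n_0$ has the stated order. Write $\bar m_{ab}=\max\{m_{ab},\mu\}$.

**Lemma 1 (Error of the counts).** For every $t$, with probability at least $1-\delta$, if $n=n(t)\ge n_0$ then
$$
|\hat N_{ab}-n\,m_{ab}|\le\eta\,n\,\bar m_{ab}\qquad\text{for all }(a,b)\in\mathcal R.
$$

*Proof.* Fix $(a,b)\in\mathcal R$ and drop the subscripts. We bound five errors, each by $\eta n\bar m/5$.

*Step 1: sampling of the traces.* Let $\rho_j\in[0,\xi]$ be the number of successions $(a,b)$ in $\sigma_j$, and let $S_j=\rho_1+\dots+\rho_j$. The variance of $\rho_j$ is at most $\xi\bar m$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the sequence
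$$
\exp\big(\lambda(S_j-jm)-j\lambda^2\xi\bar m\big)
$$
is a supermartingale for $\lambda=\pm\eta/(10\xi)$. If $|S_j-jm|>\eta j\bar m/5$ for some $j\ge n_0$, one of these two supermartingales exceeds $\exp(n_0\eta^2\mu/(100\xi))\ge4r/\delta$. By Ville's inequality, a nonnegative supermartingale starting at $1$ ever reaches $x$ with probability at most $1/x$. Hence, except with probability $\delta/(2r)$,
$$
|S_j-jm|\le\eta j\bar m/5\qquad\text{for all }j\ge n_0. \tag{3}
$$
From now on, fix a stream satisfying (3) and $n\ge n_0$, and consider one copy of Algorithm 1. Only $h$ is random.

*Step 2: unfinished cases.* Let $\mathcal L$ be the set of links of type $(a,b)$ that end by time $t$. At most $\Delta$ cases are unfinished, so
$$
0\le S_n-|\mathcal L|\le\xi\Delta\le\eta n\bar m/5.
$$
By (3) we also have $|\mathcal L|\le2n\bar m$.

*Step 3: very long links.* For a link $e=(u,v)$, let $k_e=\lceil v/g\rceil-\lceil u/g\rceil$. Then $k_e-1\le(v-u)/g$. From (1) and $t\le\ell n$,
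$$
\sum_{e\in\mathcal L}\max\{k_e-1,0\}\le\frac{\Delta t}{g}\le\mu n. \tag{4}
$$
Let $\mathcal L'=\{e\in\mathcal L:k_e<K\}$. Then $|\mathcal L|-|\mathcal L'|\le\mu n/(K-1)\le\eta n\bar m/5$.

*Step 4: thinning.* Let $i_e$ be the case of link $e$, and define the ideal counter
$$
\tilde Z=\sum_{e\in\mathcal L'}\omega_{k_e}\mathbf 1[h(i_e)\le U/\omega_{k_e}].
$$
The term of $e$ has mean $1$ and variance $\omega_{k_e}-1\le2(k_e+1)/p$. Terms of different cases are uncorrelated, and each case has at most $\xi$ terms. The Cauchy–Schwarz inequality within each case and (4) give
$$
\operatorname{Var}\tilde Z\le\frac{2\xi}{p}\sum_{e\in\mathcal L'}(k_e+1)\le\frac{2\xi}{p}\big(2|\mathcal L|+\mu n\big)\le\frac{10\,\xi n\bar m}{p}.
$$
By Chebyshev's inequality, $\big|\tilde Z-|\mathcal L'|\big|>\eta n\bar m/5$ has probability at most $250\xi/(p\eta^2n\bar m)\le1/8$.

*Step 5: collisions and full tables.* We compare $\tilde Z$ with the actual counter $Z$. Fix a time $v\le t$, let $i$ be its case, and let $u$ be the time of the previous event of $i$, if there is one. Every stored entry $(y,k,\cdot)$ satisfies $y\le U/\omega_k$. So the increments of both $Z$ and $\tilde Z$ at time $v$ lie in $[0,V]$, where
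$$
V=\sum_{k<K}\omega_k\mathbf 1[h(i)\le U/\omega_k],\qquad E[V]=K.
$$
We define two bad events and bound their probabilities given $h(i)$.

A *collision* occurs if some other case with hash value $h(i)$ has an event before $v$ whose age at time $v$ is less than $K$. There are at most $gK$ candidate cases, so the probability is at most $gK/U\le2^{-d}$.

An *overflow* occurs if $u$ exists and at least $M$ cases $i'\ne i$ have the following property: the last event of $i'$ before $u$ has some age $k<K$ at time $u$, and $h(i')\le U/\omega_k$. At most $g$ cases have any given age, so the expected number of such cases is at most $g\sum_k1/\omega_k\le gpH=M/8$. Markov's inequality, applied to the number of $d$-element sets of such cases, bounds the probability of an overflow by
$$
\frac{(M/8)^d/d!}{\binom Md}\le(e/8)^d\le2^{-d}.
$$

Suppose that neither bad event occurs. As there is no collision, an entry with hash value $h(i)$ found at time $v$ was inserted by case $i$. It was inserted at time $u$, because every event of $i$ deletes the earlier entry. Hence any increment of $Z$ at time $v$ is also an increment of $\tilde Z$, of the same size.

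Conversely, suppose that $e=(u,v)\in\mathcal L'$ and $h(i)\le U/\omega_{k_e}$. At the insertion step of time $u$, the entries of $Q$ come from the last events of distinct cases other than $i$. As there is no overflow, there are fewer than $M$ of them. The weights $\omega_k$ are nondecreasing, so the entry of $i$ is inserted and passes every threshold up to time $v$. No other case deletes it, as there is no collision. Hence the two increments are equal.

Since $V$ depends only on $h(i)$, summing over $v$ gives
$$
E|Z-\tilde Z|\le tK\,2^{1-d}\le\eta\mu n/40.
$$
By Markov's inequality, $|Z-\tilde Z|>\eta n\bar m/5$ has probability at most $1/8$.

Adding the five errors, each copy satisfies $|Z-nm|\le\eta n\bar m$ with probability at least $3/4$. The copies are independent given the stream. By Hoeffding's inequality, their median fails with probability at most $e^{-J/8}\le\delta/(2r)$. We add the failure probability of (3) and take a union bound over $\mathcal R$. ∎

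*Proof of Theorem 1.* Assume the conclusion of Lemma 1. Write either measure as $x/z$ as in Definition 2, with $z\ge\mu$, and put $\Gamma=\max\{1,|x|/z\}$. For the dependency measure, $\Gamma=1$. Let $\hat x$ and $\hat z$ be the computed numerator and denominator, divided by $n$.

The two successions in the numerator have $\bar m\le\Gamma z$, and the two in the denominator have $\bar m\le z$. Moreover, $1/n\le\eta z$. Therefore $|\hat x-x|\le2\eta\Gamma z$ and $|\hat z-z|\le3\eta z$, and
$$
\left|\frac{\hat x}{\hat z}-\frac xz\right|\le\frac{|\hat x-x|+\Gamma|\hat z-z|}{\hat z}\le\frac{5\eta\,\Gamma}{1-3\eta}\le\varepsilon\Gamma.\qquad∎
$$

**Note on the counters.** The assumption in [1] that all successions fit in memory can be dropped too. A Misra–Gries summary with $k$ counters estimates every count within $1/(k+1)$ times the total of all increments [17]. By the argument of Step 5, the total in one copy has mean at most $t(1+K2^{1-d})\le2t$, so it exceeds $16t$ with probability at most $1/8$. Otherwise, $k=\lceil16\ell/(\eta\mu)\rceil$ counters add an error of at most $\eta\mu n$. Each copy is then within $2\eta n\bar m$ with probability at least $5/8$. Halving $\eta$ and taking $J\ge32\ln(2r/\delta)$ restores Theorem 1, with $O(\ell/(\varepsilon\mu))$ counters per copy.

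## B Lower Bounds on Arbitrary Miners

We prove Theorem 2. Throughout, $\varepsilon_0$ is a sufficiently small absolute constant, and the miner is $(\varepsilon,\delta,\mu)$-accurate at time $t$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence in nats. Besides the chain rule, data processing and $\mathrm{KL}\le\chi^2$, we use two standard inequalities:

- *Bretagnolle–Huber* [18]: the two error probabilities of any test between $P_1$ and $P_0$ sum to at least $\frac12e^{-\mathrm{KL}(P_1\|P_0)}$.
- *Donsker–Varadhan*: $E_\nu[\varphi]\le\mathrm{KL}(\nu\|\pi)+\ln E_\pi[e^\varphi]$ for every bounded function $\varphi$.

### B.1 Sampling and Unfinished Cases

**Lemma 2.** We have $t=\Omega(F_1)$ and $t\ge F_2/6$, regardless of $s$.

*Proof.* Let $\pi_0$ give the traces $\langle a,b\rangle$, $\langle b,a\rangle$, $\langle a\rangle$ the probabilities $\mu/2$, $\mu/2$, $1-\mu$. Let $\pi_1$ move mass $3\varepsilon\mu$ from $\langle a\rangle$ to $\langle a,b\rangle$. The dependency measures are $0$ and $3\varepsilon/(1+3\varepsilon)>2\varepsilon$, so no output is correct for both laws.

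If cases run one at a time, the first $t$ events are a function of the first $t$ traces. Since $\chi^2(\pi_1\|\pi_0)\le27\varepsilon^2\mu$, the Bretagnolle–Huber inequality gives $27\varepsilon^2\mu t\ge\ln(1/(4\delta))$. This is the first claim.

For the second claim, generate $\pi_1$-traces from $\pi_0$-traces by marking each $\langle a\rangle$ with probability $3\varepsilon\mu/(1-\mu)$ and appending $b$ to the marked traces. Run both streams one case at a time, with one exception: if fewer than $\Delta$ of the first $t$ cases are marked, postpone their appended events until after time $t$. The overlap is at most $\Delta$.

By Markov's inequality, the two streams have the same first $t$ events with probability at least $1-3\varepsilon\mu t/\Delta$. In that case the miner, run with the same random string, errs on at least one of them. Hence $1-3\varepsilon\mu t/\Delta\le2\delta\le1/2$. ∎

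### B.2 A Stream with Many Delay Scales

It remains to prove $t=\Omega(F_3)$. We may assume $t\le F_3$, so that $\ln(t+1)=O(\Lambda)$. Put $T=8(t+\ln(2/\delta))$. By Lemma 2, $T=O(t)$. Define
$$
\alpha=\mu\sqrt\varepsilon,\qquad L=\tfrac14\ln\tfrac1\varepsilon,\qquad x_0=\frac{\Delta}{16\alpha L},\qquad x_1=x_0e^L,\qquad \kappa=\frac{1024\,\varepsilon\mu}{\Delta}.
$$
For small $\varepsilon_0$ we have $x_0\ge1$ and $\kappa x_1=64\varepsilon^{1/4}/L\le1$. The function $f(x)=\alpha x_0/x^2$ on $[x_0,x_1]$, extended by zero, satisfies
$$
\int f\le\alpha\le\frac12,\qquad \int xf(x)\,dx=\frac\Delta{16},\qquad f(x)(\kappa x)^2\le\gamma:=\frac{2^{16}\varepsilon^2\mu^2}{L\Delta}. \tag{5}
$$

For $\theta\in\{0,1\}$ we define a law $P_\theta$ of events in continuous time. *Cells* are born according to a Poisson process of rate $1/\alpha$ on $[-x_1,\infty)$. Independently of the other cells, cell $i$, born at $B_i$, receives:

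- a value $X_i\in\{-1,0,1\}$, with probabilities $\alpha/2$, $1-\alpha$, $\alpha/2$;
- an independent delay $D_i$, which has density $f$ on $[x_0,x_1]$ and equals $\infty$ with the remaining probability;
- if $D_i<\infty$, a sign $Y_i\in\{-1,1\}$ with $E_\theta[Y_i\mid X_i,D_i]=\theta\kappa D_iX_i$.

At time $B_i$ the cell emits $a$ if $X_i=1$, emits $a'$ if $X_i=-1$, and emits nothing if $X_i=0$. If $D_i<\infty$, then at time $B_i+D_i$ it emits $b$ or $b'$, according as $Y_i=1$ or $Y_i=-1$. We call this its *late event*. The events of one cell form one case. Cases whose first event falls before time $0$ are discarded entirely.

In addition, *filler* cases $\langle a,b\rangle$ and $\langle b,a\rangle$ arrive on $[0,\infty)$ as independent Poisson processes, each of rate $2\mu$. A filler emits its two events consecutively at its arrival time. Cells and fillers are numbered in order of birth, and these numbers are the case identifiers. The miner reads the events in chronological order.

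Long delays are rare, but they carry a stronger correlation. By the last part of (5), no scale of delays is more informative than another. Also, most late events come from cells that emitted nothing earlier, so a stored sign is useful only together with information about its identifier.

**Lemma 3 (Validity of the construction).**

1. Under $P_\theta$, the traces in order of start are independent and identically distributed, with $m_{ab}+m_{ba}\ge\mu$.
2. The values of $(a\Rightarrow b)$ under $P_0$ and $P_1$ differ by more than $2\varepsilon$.
3. There is an event $G$ with $P_\theta(G)\ge1-\delta$ on which at least $t$ events occur before time $T$, and at most $\Delta$ cases are active at any of them.

*Proof.* By the marking and mapping theorems, the pairs (start time, trace) form a Poisson process. Its intensity is constant in time on $[0,\infty)$. Indeed, cells with $X_i\ne0$ start cases at rate $1$, and fillers at rate $4\mu$. Cells with $X_i=0$ start cases at rate $\frac{1-\alpha}{\alpha}\int f\le1$; this holds at every time $\tau\ge0$ because births begin at $-x_1$. In each class, the law of the trace does not depend on the start time. So the traces are independent and identically distributed, and the total rate is at most $4$.

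Traces $\langle b,a\rangle$ have rate $2\mu$. Traces $\langle a,b\rangle$ have rate
$$
\nu_\theta=2\mu+\frac14\int f(x)(1+\theta\kappa x)\,dx=2\mu+\frac14\int f+16\,\theta\varepsilon\mu\ \in[2\mu,3\mu].
$$
Thus $m_{ab}+m_{ba}\ge4\mu/4=\mu$. The dependency measure equals $1-4\mu/(\nu_\theta+2\mu)$, and its two values differ by at least $4\mu\cdot16\varepsilon\mu/(5\mu)^2>2\varepsilon$.

For the third claim, the number of cells born in $[0,T)$ with $X_i\ne0$ is Poisson with mean $T$. It is below $t\le T/2$ with probability at most $e^{-T/8}\le\delta/2$.

Next, cover $[0,T]$ by at most $T+1$ intervals of length $x_0$. The number of two-event cells whose span $[B_i,B_i+D_i]$ meets a given interval is Poisson, with mean at most $\int(x+x_0)f(x)\,dx\le\Delta/8$. It reaches $\Delta$ with probability at most $(\Delta/8)^\Delta/\Delta!\le2^{-\Delta}$. Since $\ln(T+1)=O(\Lambda)$ and $\Delta\ge C\Lambda$, we have $(T+1)2^{-\Delta}\le\delta/2$ for large $C$.

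Let $G$ be the event that none of these failures occurs. On $G$, the cases active at an event before time $T$ are at most $\Delta-1$ two-event cells and at most one other case. ∎

### B.3 Information Held in Memory

Let $W_\tau$ consist of the miner's state just before continuous time $\tau$ and the number of events it has read. We freeze $W_\tau$ once $t$ events have been read. It takes at most $e^{s'}$ values, where
$$
s'=s\ln2+\ln(t+1)=O(s).
$$

The *skeleton* $\Sigma$ consists of all birth times and delays, the fillers, the events emitted by cells born before time $0$ and not discarded, and the miner's random string. Those events come from cells with $X_i=0$, so $\Sigma$ has the same law under $P_0$ and $P_1$.

From now on, $i$ ranges over cells with $B_i\ge0$. Given $\Sigma$, their values $X_i$ are independent and keep their original law, which we call $\pi$. For $\tau>B_i$, define the following function of the skeleton:
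$$
\beta_i(\tau)=E_1\Big[\big(E_1[X_i\mid W_\tau,\Sigma]\big)^2\ \Big|\ \Sigma\Big].
$$

**Lemma 4 (Memory budget).** For every $\tau$,
$$
\sum_{i:\,B_i<\tau}\beta_i(\tau)\le\frac{4s'}{\ln(1/\alpha)}.
$$

*Proof.* Put $A=\ln(1/\alpha)\ge1/2$. We first show that
$$
E_\pi[e^{\lambda X}]=1+\alpha(\cosh\lambda-1)\le e^{\lambda^2/A}\qquad\text{for all real }\lambda,
$$
an estimate of the type in [19]. If $|\lambda|\ge A$, the left side is at most $e^{|\lambda|}\le e^{\lambda^2/A}$. If $|\lambda|\le A$, we use that $(\cosh\lambda-1)/\lambda^2$ increases with $|\lambda|$:
$$
\alpha(\cosh\lambda-1)\le\frac{\lambda^2}{A^2}\,\alpha(\cosh A-1)\le\frac{\lambda^2}{2A^2}\le\frac{\lambda^2}{A}.
$$

For any law $\nu$ on $\{-1,0,1\}$, the Donsker–Varadhan inequality with $\varphi=\lambda X$ and $\lambda=A\,E_\nu[X]/2$ now gives $(E_\nu[X])^2\le4\,\mathrm{KL}(\nu\|\pi)/A$.

Fix the skeleton, take for $\nu$ the conditional law of $X_i$ given $W_\tau$ under $P_1$, and average over $W_\tau$. This gives $\beta_i(\tau)\le4\,I(X_i;W_\tau)/A$, where $I$ is mutual information. Since the $X_i$ are independent,
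$$
\sum_iI(X_i;W_\tau)\le I\big((X_i)_i;W_\tau\big)\le s'.\qquad∎
$$

**Lemma 5 (Total divergence).** Let $\mathcal D$ be the divergence of the law of $(\Sigma,W_T)$ under $P_1$ from its law under $P_0$. Then
$$
\mathcal D\le\frac{8\gamma Ts'}{\ln(1/\alpha)}.
$$

*Proof.* Fix the skeleton. Before time $T$, the variable $W$ is updated at finitely many fixed times. We follow the divergence between its two laws, which starts at zero.

An event contained in the skeleton applies the same map under both laws. A birth applies the same map to $(W,X_i)$, where $X_i$ is independent of $W$ and has law $\pi$ under both. By data processing, neither step increases the divergence.

Consider the late event of cell $i$, at time $\tau=B_i+D_i$. Under $P_0$, the sign $Y_i$ is uniform and independent of $W_\tau$. Under $P_1$, it is independent of $W_\tau$ given $X_i$, so its mean given $W_\tau$ is $\kappa D_i\,E_1[X_i\mid W_\tau,\Sigma]$. A sign with mean $z$ has $\chi^2$-divergence $z^2$ from a uniform sign. By the chain rule and data processing, this step adds at most $(\kappa D_i)^2\beta_i(\tau)$. Averaging over the skeleton,
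$$
\mathcal D\le E\sum_i(\kappa D_i)^2\,\beta_i(B_i+D_i)\,\mathbf 1[B_i+D_i<T], \tag{6}
$$
where terms with $D_i=\infty$ are zero.

We now use the fact that the miner cannot foresee when a late event will come. Condition on the birth times, and write $E'$ for the conditional expectation. Let $\beta_i^\infty(\tau)$ be the value of $\beta_i(\tau)$ for the skeleton in which $D_i$ is replaced by $\infty$. It is independent of $D_i$.

Whenever $B_i+D_i\ge\tau$, the late event of $i$ has no effect on $W_\tau$, so $\beta_i(\tau)=\beta_i^\infty(\tau)$. Since $D_i=\infty$ with probability at least $1/2$, it follows that $E'[\beta_i^\infty(\tau)]\le2E'[\beta_i(\tau)]$. For $B_i<T$, the conditional expectation of the $i$-th term of (6) is therefore, using (5),
$$
\int_{B_i}^Tf(\tau-B_i)\,\kappa^2(\tau-B_i)^2\,E'[\beta_i^\infty(\tau)]\,d\tau\ \le\ 2\gamma\int_{B_i}^TE'[\beta_i(\tau)]\,d\tau.
$$
Summing over $i$, averaging over the births and applying Lemma 4,
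$$
\mathcal D\le2\gamma\int_0^TE\sum_{i:\,B_i<\tau}\beta_i(\tau)\,d\tau\le\frac{8\gamma Ts'}{\ln(1/\alpha)}.\qquad∎
$$

*Proof of Theorem 2.* We first turn $P_\theta$ into a stream whose overlap is always at most $\Delta$. On the event $G$ of Lemma 3, keep the first $t$ events, complete the running cases, and then run the remaining cases one at a time. Outside $G$, run all cases one at a time. The traces and their order of start are unchanged, so this stream satisfies Definition 1. The miner errs on it with probability at most $\delta$.

On $G$, the miner's output on this stream equals the output computed from $(\Sigma,W_T)$. So the latter is within $\varepsilon$ of the true dependency measure with probability at least $1-2\delta$ under each $P_\theta$. By Lemma 3, it yields a test between $P_0$ and $P_1$ whose error probabilities sum to at most $4\delta$. The Bretagnolle–Huber inequality and Lemma 5 give
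$$
\frac12\ln\frac1\delta\le\ln\frac1{8\delta}\le\mathcal D\le\frac{2^{19}\,\varepsilon^2\mu^2\,Ts'}{\Delta\,L\ln(1/\alpha)}.
$$
Here $T=O(t)$, $s'=O(s)$, $L=\frac14\ln(1/\varepsilon)$ and $\ln(1/\alpha)\ge\frac12\ln(1/(\varepsilon\mu))$. Hence $t=\Omega(F_3)$, which together with Lemma 2 proves the theorem. ∎
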